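# The Critical Inertia of the Proximal Method in a Banach Space

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the proximal method with inertial extrapolation in the dual space, in a uniformly convex and uniformly smooth Banach space of dimension at least two. The supremum of the inertia levels that always keep the iterates bounded lies between $1/(\kappa-1)$ and $8/\kappa$, where $\kappa$ is the quasi-triangle constant of the Lyapunov function. In $L^p$, it is asymptotic to $(\log r)/(2r)$ as $r=\max\{p,p/(p-1)\}\to\infty$. We also examine the safeguard that bounds the inertial parameter times the primal step length by a tolerance $\rho_n$. If $\limsup\rho_{n+1}/\rho_n>0$, there is a two-uniformly convex, uniformly smooth plane in which suitable step sizes send the safeguarded iterates to infinity, however small the cap on the inertia. In two-uniformly convex spaces, measuring the step in the dual norm restores boundedness for square-summable tolerances and caps below one.

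**Keywords:** inertial method; proximal point algorithm; variational-like inequality; relatively nonexpansive multivalued mapping; Lyapunov function

**MSC:** 47H05; 47J25; 46B20

## 1. Introduction

Unless stated otherwise, $Y$ is a real uniformly convex and uniformly smooth Banach space with $\dim Y\ge2$, and $J:Y\to Y^*$ is its normalized duality mapping. Alber's Lyapunov function [2] is
$$\phi(a,b)=\|a\|^2-2\langle a,Jb\rangle+\|b\|^2 .$$

Farid and Aldosary [1] proposed a method for finding a common solution of a variational-like inequality, a variational inequality and multivalued fixed point problems. Each iteration begins with the extrapolation
$$Jt_n=Jx_n+\alpha_n(Jx_n-Jx_{n-1}).\tag{1}$$
Given a cap $\rho$ and tolerances $\rho_n$, they choose
$$\alpha_n=\min\Big\{\rho,\frac{\rho_n}{\|x_n-x_{n-1}\|}\Big\},\tag{2}$$
with $\alpha_n=\rho$ if $x_n=x_{n-1}$. Thus the extrapolation takes place in $Y^*$, while its safeguard is measured in $Y$. For one multivalued mapping $T$, their iteration continues with
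$$\left\{\begin{array}{l}
q_n=\Pi_XJ^{-1}(Jt_n-\delta_nDt_n),\qquad s_n=\Pi_XJ^{-1}(\zeta_nJt_n+(1-\zeta_n)Jq_n),\\
\mathfrak h(z,z_n;z_n)+\tau_n^{-1}\langle z-z_n,Jz_n-Js_n\rangle+b(z_n,z)-b(z_n,z_n)\ge0\quad\forall z\in X,\\
x_{n+1}=J^{-1}(\mu_nJz_n+(1-\mu_n)Ju_n),\qquad u_n\in Ts_n,
\end{array}\right.\tag{3}$$
where $\Pi_X$ is the generalized projection. Their Theorem 1 asserts strong convergence in every two-uniformly convex, uniformly smooth space, for all steps $\tau_n>0$.

The middle line of (3) is a resolvent step. We isolate it as the *inertial proximal method*, which follows (1) by
$$x_{n+1}=(J+\tau_nM)^{-1}Jt_n,\qquad \tau_n>0,\tag{4}$$
where $M:Y\rightrightarrows Y^*$ is maximal monotone and $\Lambda=M^{-1}0\ne\emptyset$.

Inertial extrapolation goes back to Polyak [3]. In Hilbert space, Alvarez and Attouch [4] proved weak convergence of (1), (4), with steps bounded away from zero, in two cases: nondecreasing $\alpha_n\le\alpha<1/3$, or $\alpha_n\le\alpha<1$ with a summability condition. Extensions in Hilbert space appear in [5–7]. In Banach spaces, the method without inertia was analyzed by Kamimura, Kohsaka and Takahashi [8]. The inertial results known to us in general Banach spaces use a safeguard or additional hybrid projections, as in [9].

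**Question:** What replaces $1/3$ in a Banach space, and does the safeguard (2) make every space safe?

**Explanations:** Let the *critical inertia* $\alpha^*(Y)$ be the supremum of those $\alpha\in[0,1)$ for which every sequence generated by (1), (4) with $0\le\alpha_n\le\alpha$ is bounded. Define
$$\kappa(Y)=\inf\{A+B:\ \phi(a,c)\le A\phi(a,b)+B\phi(b,c)\ \text{ for all }a,b,c\in Y\},$$
with $\inf\emptyset=\infty$ and $1/\infty=0$. Theorem 1 gives
$$\frac1{\kappa(Y)-1}\le\alpha^*(Y)\le\frac8{\kappa(Y)}.$$
So some positive inertia is safe exactly when $\phi$ satisfies a quasi-triangle inequality. Theorem 2 shows that the lower bound is asymptotically exact in $L^p$ as $p\to1$ or $p\to\infty$. Theorem 3 shows that (2) can fail for any tolerances with $\limsup\rho_{n+1}/\rho_n>0$, including $\rho_n=2^{-n}$, when arbitrarily small steps are allowed. In particular, Theorem 1 of [1] is false as stated. Our positive results concern (1), (4), not the whole composite scheme (3).

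Several ingredients have earlier sources. Our summation argument adapts that of [4]. Quasi-metric properties of Bregman distances are studied in Monge–Ampère theory [10], and a symmetry coefficient controls the step size in [11]. The number $m_r$ below is the numerical radius of a quarter turn, familiar from the study of the numerical index [12]. The genericity of smooth norms is due to Klee [13]. We know of no earlier determination of the critical inertia in non-Hilbert spaces.

Section 2 contains the preparatory lemmas, Section 3 the theorems, and Section 4 an explicit divergent orbit.

## 2. Preliminaries

The resolvent in (4) is single-valued and everywhere defined [14]. Direct expansion gives
$$\phi(a,c)=\phi(a,b)+\phi(b,c)+2\langle a-b,Jb-Jc\rangle.\tag{5}$$
In the definition of $\kappa$, the choices $b=c$ and $b=a$ force $A,B\ge1$. Equally spaced points on a line through the origin give $\kappa\ge4$, with equality in Hilbert space. Since $\phi_{Y^*}(Jb,Ja)=\phi_Y(a,b)$, we also have $\kappa(Y^*)=\kappa(Y)$.

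**Lemma 1** ([15,16])**.** *If $(a_n)$ and $(b_n)$ are bounded and $\phi(a_n,b_n)\to0$, then $\|a_n-b_n\|\to0$. If $Y$ is two-uniformly convex, there is $c_Y>0$ with $\phi(a,b)\ge c_Y\|a-b\|^2$ for all $a,b$.*

Call a sequence generated by (1), (4) *stable* if $\phi(z,x_n)$ converges for every $z\in\Lambda$ and the numbers $d_n=\phi(x_n,x_{n-1})$ are summable.

**Lemma 2.** *Let $(x_n)$ be generated by (1), (4) with $0\le\alpha_n\le\rho<1$. Suppose that*
$$2\alpha_n\langle x_{n+1}-x_n,Jx_n-Jx_{n-1}\rangle\le a\,d_{n+1}+b\,d_n+\varepsilon_n,$$
*where $a,b,\varepsilon_n\ge0$, $a+b<1-\rho$ and $\sum\varepsilon_n<\infty$. Then $(x_n)$ is stable, and in particular bounded.*

*If also $\inf\tau_n>0$, every weak cluster point lies in $\Lambda$. In that case the sequence converges weakly whenever $\Lambda$ is a singleton or $J$ is weakly sequentially continuous.*

**Proof.** Fix $z\in\Lambda$, and put $V_n=\phi(z,x_n)$ and $e_n=2\langle x_n-z,Jx_n-Jx_{n-1}\rangle$. By (5),
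$$V_n-V_{n-1}=e_n-d_n.$$
Monotonicity of $M$ gives $\langle x_{n+1}-z,Jt_n-Jx_{n+1}\rangle\ge0$. Substituting (1), we obtain
$$e_{n+1}\le\alpha_ne_n+2\alpha_n\langle x_{n+1}-x_n,Jx_n-Jx_{n-1}\rangle .$$
Hence $e_{n+1}^+\le\rho e_n^++ad_{n+1}+bd_n+\varepsilon_n$. Summing gives
$$\sum_{n=1}^Ne_n^+\le C+\gamma\sum_{n=1}^Nd_n,\qquad\gamma=\frac{a+b}{1-\rho}<1,$$
with $C$ independent of $N$. Therefore $V_N+(1-\gamma)\sum_{n\le N}d_n\le V_0+C$. It follows that $\sum d_n$ and $\sum e_n^+$ are finite, and $V_n$ converges.

By Lemma 1 and the uniform continuity of $J$ on bounded sets, $Jt_n-Jx_{n+1}\to0$. If $\inf\tau_n>0$, maximal monotonicity places every weak cluster point in $\Lambda$. For two such points $z,z'$, the sequence $\langle z-z',Jx_n\rangle$ converges. Weak sequential continuity of $J$ then gives $\langle z-z',Jz-Jz'\rangle=0$, so $z=z'$. ∎

For unit vectors $a,b$, write $\psi(a,b)=1-\langle a,Jb\rangle\in[0,2]$.

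**Lemma 3.** *Suppose that $\psi(a,c)\le A\psi(a,b)+B\psi(b,c)$ for all unit vectors $a,b,c$. Then, for every $s\in(0,1)$,*
$$\kappa(Y)\le\max\Big\{\frac A{1-s},\frac4{s^2}\Big\}+\max\Big\{\frac B{1-s},\frac4{s^2}\Big\}.$$

**Proof.** Write $\hat a=a/\|a\|$. We have
$$\phi(a,c)=(\|a\|-\|c\|)^2+2\|a\|\|c\|\psi(\hat a,\hat c),$$
where the last term is zero if either vector vanishes. Put $m=\max\{\|a\|,\|c\|\}$.

If $\|b\|\ge(1-s)m$, use
$$(\|a\|-\|c\|)^2\le2(\|a\|-\|b\|)^2+2(\|b\|-\|c\|)^2$$
together with
$$\|a\|\|c\|\psi(\hat a,\hat c)\le\frac{A\|a\|\|b\|\psi(\hat a,\hat b)+B\|b\|\|c\|\psi(\hat b,\hat c)}{1-s}.$$
If $\|b\|<(1-s)m$, then
$$\phi(a,c)\le4m^2\le\frac4{s^2}(m-\|b\|)^2\le\frac4{s^2}\max\{\phi(a,b),\phi(b,c)\}.$$
Both cases give the required inequality. ∎

**Lemma 4.** *Let $\alpha\in(0,1)$ and $\beta=\alpha/(1-\alpha)$. Suppose that*
$$\|y+\beta h\|\le\|y-h\|\quad\text{whenever }y,h\in Y^*,\ \|y\|=1,\ \langle J^{-1}y,h\rangle=0.\tag{6}$$
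*Then $\alpha\le1/2$ and $\kappa(Y)\le2\big(1+\sqrt{1+1/\alpha}\big)^2<8/\alpha$.*

**Proof.** Iterating (6) gives $\|y+\beta^{2k}h\|\le\|y+h\|$ for all $k$. Taking $h\ne0$ shows that $\beta\le1$, that is, $\alpha\le1/2$.

Let $a,b,c$ be unit vectors. If $\psi(b,c)<1$, apply (6) to
$$y=Jb,\qquad h=Jb-\frac{Jc}{1-\psi(b,c)}.$$
Pairing $y+\beta h$ with $a$ gives
$$(1+\beta)(1-\psi(a,b))(1-\psi(b,c))-\beta(1-\psi(a,c))\le1.$$
Since $(1+\beta)/\beta=1/\alpha$, it follows that
$$\psi(a,c)\le\alpha^{-1}\big(\psi(a,b)+\psi(b,c)\big).$$
This also holds when $\psi(b,c)\ge1$, because $\psi\le2\le1/\alpha$.

Apply Lemma 3 with $A=B=1/\alpha$ and $s=2/(1+\sqrt{1+A})$. Both entries of each maximum equal $(1+\sqrt{1+A})^2$, which is less than $4A$ for $A\ge2$. ∎

**A planar control system.** Let $F$ be a normed plane whose norm is $C^1$ away from the origin, and let $G:F\to F^*$ be the gradient of $\frac12\|\cdot\|^2$. Let $M:F^*\to F$ be a nonzero linear map that is *skew*, meaning $\langle x,Mx\rangle=0$ for all $x$. Put $W=-MG$. In the variables $y_n=Jx_n$ and $v_n=y_n-y_{n-1}$, the method reads
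$$y_{n+1}=y_n+v_{n+1},\qquad v_{n+1}=\alpha_nv_n+\tau_nW(y_{n+1}).\tag{7}$$

We temporarily allow $\tau_n=0$. Put $w_n=y_n+\alpha_nv_n$. Since $F^*$ is strictly convex, the inclusion $w_n\in J_{F^*}x+\tau_nMx$ has exactly one solution $x$: its right-hand side is maximal monotone, strictly monotone and coercive. Thus $y_{n+1}=w_n-\tau_nMx$ is uniquely determined. Pairing with $x$ gives
$$\|y_{n+1}\|\le\|w_n\|.\tag{8}$$
Uniqueness and (8) imply that $y_{n+1}$ depends continuously on $w_n$, on $\tau_n\ge0$, and on the norm within this class.

Suppose that some rule supplies $\alpha_n\in[0,\rho]$, with $\rho<1$. To *coast* is to take zero steps $\tau_n$. Coasting from a state $(y,v)$ visits only points $y+sv$ with $0\le s\le\rho/(1-\rho)$, and the velocity tends to zero. We call the limiting position the *rest point* of the current state.

**Lemma 5.** *Suppose that the current state has rest point $\bar y\ne0$. Let $u\in F$ be a unit vector and let $\varepsilon>0$. There is a finite sequence of nonnegative steps leading to a state $(y,v)$ with*
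$$\big\|y/\|y\|-u\big\|<\varepsilon,\qquad\|v\|<\varepsilon\|y\|.$$
*After an initial period of coasting, all points visited, including $y$, have norm greater than $(1-\varepsilon)\|\bar y\|$.*

**Proof.** The field $W$ is continuous and positively homogeneous. For $y\ne0$, we have $W(y)\ne0$ and $\langle G(y),W(y)\rangle=0$. Hence $W(y)$ is never parallel to $y$, and it turns about the origin in one fixed direction.

Fix a small $\tau>0$. Coast until $\|v\|\le\tau^2\|y\|$ and $y$ is within $\tau\|\bar y\|$ of $\bar y$. Then repeat the following move: take one step $\tau$, and coast until the velocity bound holds again.

By (8) and continuity of $W$, the step produces velocity $\tau W(y)+o(\tau)\|y\|$. Every point visited during the move therefore has the form
$$y+\sigma\tau W(y)+o(\tau)\|y\|,\qquad1\le\sigma\le\frac1{1-\rho}.$$
By homogeneity and compactness, the error is uniform in $y$ and in the inertial parameters.

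Since $W$ is tangent to the spheres, each move multiplies the norm by $1+o(\tau)$. It advances the polar angle by an amount between $c\tau$ and $C\tau$, with $c,C>0$ independent of $\tau$. After $O(1/\tau)$ moves, the direction is within $O(\tau)$ of $u$. Throughout these moves the norm changes by a factor $1+o(1)$. A sufficiently small $\tau$ proves the lemma. ∎

## 3. Main Result

**Theorem 1.** *Put $\kappa=\kappa(Y)$.*

(i) *If $0\le\alpha_n\le\alpha<1/(\kappa-1)$, every sequence generated by (1), (4) satisfies the conclusions of Lemma 2.*

(ii) *Let $\alpha\in(0,1)$, and suppose that $\alpha>1/2$ or $\kappa>2(1+\sqrt{1+1/\alpha})^2$. Then (1), (4) has an unbounded orbit with $\alpha_n\equiv\alpha$, with $M$ a bounded skew linear operator of rank two, and with steps from a finite subset of $(0,\infty)$.*

*Consequently,*
$$\frac1{\kappa-1}\le\alpha^*(Y)\le\frac8\kappa .$$

**Proof.** (i) Choose admissible $A,B$ with $\alpha(A+B-1)<1$. By (5),
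$$2\langle x_{n+1}-x_n,Jx_n-Jx_{n-1}\rangle=\phi(x_{n+1},x_{n-1})-d_{n+1}-d_n\le(A-1)d_{n+1}+(B-1)d_n.$$
Lemma 2 applies with $\rho=\alpha$, $a=\alpha(A-1)$, $b=\alpha(B-1)$ and $\varepsilon_n=0$.

(ii) Put $\beta=\alpha/(1-\alpha)$. By Lemma 4, there are $f,h\in Y^*$ such that
$$\|f\|=1,\qquad\langle J^{-1}f,h\rangle=0,\qquad\|f+\beta h\|>\|f-h\|.$$
They span a plane $F$. Define
$$Mx=\langle x,h\rangle f-\langle x,f\rangle h.$$
This operator is skew, has range $F$, and depends only on the restriction of $x$ to $F$. If $Jx_0,Jx_1\in F$, the method therefore reduces to (7), with $W(f)=h$.

From the state $(f-h,0)$, the step $\tau=1$ leads to $(f,h)$, whose rest point is $f+\beta h$. By continuity and homogeneity, there is $\lambda>1$ with the following property. From any state $(y,v)$ whose direction is close enough to that of $f-h$, and for which $\|v\|/\|y\|$ is small enough, the step $\tau=1$ produces a rest point of norm at least $\lambda\|y\|$.

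Alternate this step with Lemma 5, choosing $\varepsilon$ so small that $\lambda(1-\varepsilon)>1$. Starting from any nonzero rest point, we obtain rest points of arbitrarily large norm.

Now consider the compact set
$$K=\{(y,v):\|y\|=1,\ \|v\|\le1-\alpha\}.$$
Every state in $K$ has a nonzero rest point. It can therefore be steered, in finitely many steps, into the open set
$$\{(y,v):\|y\|>2,\ \|v\|<(1-\alpha)\|y\|\}.$$
By continuity, the zero steps can be replaced by small positive ones, and the resulting sequence of steps also works for nearby initial states.

Finitely many such sequences cover $K$. The system is homogeneous and autonomous, so we can concatenate them indefinitely, more than doubling the norm each time. This gives the required orbit. The hypothesis of (ii) holds whenever $\alpha\kappa\ge8$, which proves the final estimate. ∎

**Remark 1.** Part (ii) also gives $\alpha^*(Y)\le(2+o(1))/\kappa$ as $\kappa\to\infty$.

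In Hilbert space, the lower bound $1/3$ is exact, by a standard stability calculation. On $\mathbb C$, take $Mx=i\theta x$ and $\tau_n=1$. Then $x_n=\zeta^{-n}$ is an orbit when $(1-\zeta)(1-\alpha\zeta)=-i\theta$. The real part of the left-hand side equals $1$ at $\zeta=0$, and at $\zeta=e^{is}$ it equals
$$(1-\cos s)(1-\alpha-2\alpha\cos s).$$
If $\alpha>1/3$, this is negative for small $s\ne0$. The real part therefore vanishes at some $\zeta$ with $0<|\zeta|<1$.

**Theorem 2.** *Let $Y=L^p(\mu)$, with $1<p<\infty$ and $\dim Y\ge2$. Put*
$$r=\max\Big\{p,\frac p{p-1}\Big\},\qquad m_r=\max_{0\le t\le1}\frac{t-t^{r-1}}{1+t^r}.$$

(i) *If $(1-m_r)/(1+m_r)<\alpha<1$, there is a bounded skew linear operator for which (1), (4), with $\alpha_n\equiv\alpha$ and $\tau_n\equiv1$, has a geometrically growing orbit.*

(ii) *The critical inertia is positive for every $p$. Uniformly in $\mu$, as $r\to\infty$,*
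$$\alpha^*(L^p)\sim\frac1{\kappa(L^p)}\sim\frac{\log r}{2r}.$$

**Proof.** (i) Two disjointly supported unit vectors span a copy of the plane $\ell_p^2$. Their images under $J$ span its dual and supply coordinate functionals on $Y$. Composing with these functionals extends a skew operator from the plane to $Y$, so it suffices to work in $\ell_p^2$.

A quarter turn $Q$ is an isometry of both planes and commutes with $J$. For a unit vector $x$ proportional to $(1,t)$, with $t\ge0$,
$$|\langle x,Q^{-1}Jx\rangle|=\frac{|t-t^{p-1}|}{1+t^p}.$$
When $p<2$, substitute $t=s^{r-1}$. In either case, we can choose $x$ and the orientation of $Q$ so that $y=Jx$ satisfies $\langle x,Q^{-1}y\rangle=m_r$.

The assumption on $\alpha$ gives a root $\lambda>1$ of
$$\lambda^2=(1+\alpha)m_r\lambda+\alpha.\tag{9}$$
The vector
$$g=(1+\alpha)\lambda^{-1}Q^{-1}y+(\alpha\lambda^{-2}-1)y$$
satisfies $\langle x,g\rangle=0$, so $g=\theta Qx$ for some real $\theta$. Put $M=\theta Q$ and $x_n=\lambda^nQ^nx$. Since $Q^2=-I$,
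$$Jt_n-Jx_{n+1}=\lambda^{n+1}Q^{n+1}g=Mx_{n+1}.$$
Thus $(x_n)$ is an orbit, and $\|x_n\|=\lambda^n$.

(ii) Taking $t=1-(\log r)/r$ gives $1-m_r\le(\log r+O(1))/r$. By (i),
$$\alpha^*(L^p)\le(1+o(1))\frac{\log r}{2r}.\tag{10}$$

It remains to bound $\kappa$. By self-duality of $\kappa$, we may assume $p\le2$, so that $Y^*=L^r$. Put $\Delta(u)=|1+u|^r-1-ru$, and suppose that
$$\Delta(\gamma u)\le\eta\,\Delta(-u)\qquad\text{for all }u\in\mathbb R.\tag{11}$$

For unit vectors $a,b,c\in Y$, put $y=Jb$ and $h=Jb-Jc$. Apply (11) pointwise to $u=h/y$, multiply by $|y|^r$, and integrate. At points where $y=0$, use the limiting inequality. Since $\langle b,h\rangle=\psi(b,c)$, we obtain
$$\|y+\gamma h\|^r\le1+r(\gamma+\eta)\psi(b,c).$$
Bernoulli's inequality gives $\|y+\gamma h\|\le1+(\gamma+\eta)\psi(b,c)$. Pairing with $a$ now yields
$$\psi(a,c)\le\Big(1+\frac1\gamma\Big)\psi(a,b)+\Big(1+\frac\eta\gamma\Big)\psi(b,c).\tag{12}$$

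For fixed $r$, the ratio $\Delta(u)/\Delta(-u)$ is continuous away from zero and tends to $1$ at zero and at infinity. Thus (11) holds with $\gamma=1$ and some finite $\eta$. Lemma 3 gives $\kappa<\infty$.

For the asymptotic estimate, fix $\varepsilon\in(0,1)$ and take
$$\gamma=(1-\varepsilon)\frac{\log r}{2r}.$$
We show that (11) holds with $\eta\to0$ as $r\to\infty$.

*Case 1: $u\le0$.* For $s\ge0$, we have $\Delta''(-s)\le\Delta''(s)$. Together with convexity, this gives $\Delta(\gamma u)\le\gamma\Delta(u)\le\gamma\Delta(-u)$.

*Case 2: $0<u\le2+\varepsilon$.* On $[-1/r,0]$, we have $\Delta''\ge r^2/e$. Convexity then gives
$$\Delta(-u)\ge\frac{ru}{2e}\min\{ru,1\}\ge\frac{ru^2}{6e}.$$
Also,
$$\Delta(\gamma u)\le\tfrac12(r\gamma u)^2e^{r\gamma u},\qquad e^{r\gamma u}\le r^{1-\varepsilon/2}.$$
The ratio in (11) is therefore at most $3e\,\gamma^2r^{2-\varepsilon/2}$, which tends to zero.

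*Case 3: $u\ge2+\varepsilon$.* The ratio is at most
$$\Big(\frac{1+\gamma u}{u-1}\Big)^r\le\Big(\frac{1+\gamma(2+\varepsilon)}{1+\varepsilon}\Big)^r\longrightarrow0.$$

By (12) and Lemma 3, for fixed $\varepsilon$ and $s$,
$$\limsup_{r\to\infty}\ \kappa(L^p)\frac{\log r}{2r}\le\frac1{(1-\varepsilon)(1-s)}.$$
Let $\varepsilon,s\to0$, and combine this with (10) and Theorem 1(i). ∎

We now turn to the safeguard. The idea is that a flat side of the dual ball permits a long dual step with no primal displacement, which (2) cannot detect. A category argument transfers this effect to a smooth norm.

**Theorem 3.** *Let $\rho_n>0$ satisfy $\limsup\rho_{n+1}/\rho_n>0$, and let $M(\xi_1,\xi_2)=(-\xi_2,\xi_1)$. There is a two-uniformly convex, uniformly smooth norm on $\mathbb R^2$, as close to the Euclidean norm as desired, with the following property.*

*For every cap $\rho\in(0,1)$ and every $x_0=x_1\ne0$, there are steps $\tau_n>0$ for which (1), (2), (4) gives $\|x_n\|\to\infty$.*

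**Proof.** *Step 1: a space of norms.* Write $|\cdot|$ for the Euclidean norm. Let $\mathcal N$ be the compact metric space of seminorms $\nu\le|\cdot|$, with the uniform metric on the unit circle. Set
$$\|x\|_\nu=|x|+\nu(x).$$

These norms are two-uniformly convex. Indeed, for $\|\cdot\|_\nu$-unit vectors $a,b$,
$$2-\|a+b\|_\nu\ge|a|+|b|-|a+b|\ge\frac1{16}\Big|\frac a{|a|}-\frac b{|b|}\Big|^2\ge\frac{\|a-b\|_\nu^2}{256}.$$
Their dual norms $\|\cdot\|_*$ are therefore $C^1$ away from zero, and $|y|/2\le\|y\|_*\le|y|$.

System (7), with $x_n=G(y_n)$ and rule (2), is thus defined even when $\|\cdot\|_\nu$ is not smooth. Every finite part of an orbit depends continuously on $\nu$, $\rho$, the initial state and the steps.

The polygonal norms $\nu=\max_i|\langle\cdot,f_i\rangle|$, with $f_i$ spanning the plane and $|f_i|<1$, are dense in $\mathcal N$. Replacing the maximum by an $\ell_{2m}$-sum with large $m$ shows that smooth norms are dense too. For each $k$, the set of $\nu$ having a subdifferential of diameter at least $1/k$ somewhere on the unit circle is closed. Hence the $\nu$ that are differentiable away from zero form a dense $G_\delta$ set.

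*Step 2: an open steering condition.* Put
$$\Sigma=\{(\rho,y,v):0<\rho<1,\ 2|v|<(1-\rho)|y|\}.$$
Call a point of $\Sigma$ *$(n,j)$-good for $\nu$* if, starting there at time $n$, a nonempty finite sequence of positive steps has the following two effects:

- it leads to a point of $\Sigma$ whose position has Euclidean norm greater than $j$;
- all positions along the way have Euclidean norm greater than $|y|/8$.

This condition is open jointly in $\nu$ and the initial point. By continuity, it is enough to verify it using nonnegative steps.

*Step 3: for polygonal $\nu$, every point of $\Sigma$ is good for all $n,j$.* The norm $\|\cdot\|_\nu$ has a unit vector $\xi$ at which it is not differentiable. The face
$$\{y:\|y\|_*=\langle\xi,y\rangle=1\}$$
is a nondegenerate segment $[u_0,u_1]$. On the cone $C$ over this segment,
$$G(y)=\langle\xi,y\rangle\xi,\qquad W(y)=-\langle\xi,y\rangle M\xi.$$
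Label the endpoints so that $-M\xi$ points from $u_0$ to $u_1$, and let $u$ be the midpoint. Fix
$$0<\theta<\min\{\rho,\ \limsup\rho_{k+1}/\rho_k\}.$$
Since the face ends at $u_1$,
$$\lambda:=\|u_1+\theta(u_1-u)\|_*>1.$$

Suppose that the current rest point is $\bar y\ne0$. By Lemma 5, we can reach a state within $O(\varepsilon)R$ of $(Ru,0)$, where $R>(1-\varepsilon)\|\bar y\|_*$. Coast further to a time $k$ with $\rho_{k+1}/\rho_k\ge\theta$. For small $\varepsilon$, the points $y_{k-1}$, $y_k$ and $w_k$ all lie in the interior of $C$.

Put $R'=\langle\xi,w_k\rangle=(1+O(\varepsilon))R$. The vector $R'u_1-w_k$ is a positive multiple of $W(R'u_1)$. A suitable positive step therefore gives $y_{k+1}=R'u_1$. The formula for $G$ on $C$ shows that
$$\|x_{k+1}-x_k\|_\nu=|\langle\xi,w_k-y_k\rangle|=\alpha_k\|x_k-x_{k-1}\|_\nu\le\rho_k.$$
Consequently,
$$\alpha_{k+1}\ge\min\{\rho,\rho_{k+1}/\rho_k\}\ge\theta.$$

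Subsequent coasting visits points $y_{k+1}+sv_{k+1}$ with $\theta\le s\le\rho/(1-\rho)$, where
$$v_{k+1}=R'(u_1-u)+O(\varepsilon)R.$$
By convexity, these points have dual norm at least $(\lambda-O(\varepsilon))R$. The constants do not depend on the time or the scale. For small fixed $\varepsilon$, the whole procedure multiplies the norm of the rest point by a fixed factor greater than one.

Starting from $(\rho,y,v)\in\Sigma$, the initial coasting stays outside the Euclidean disc of radius $|y|/2$. The first rest point therefore has dual norm at least $|y|/4$. Repeating the procedure makes the rest point arbitrarily large, while all positions have Euclidean norm greater than $|y|/8$. A final period of coasting returns the state to $\Sigma$. This proves the claim.

*Step 4: choice of the norm.* Write $\Sigma$ as a countable union of compact sets $K_l$. For each $n,j,l$, consider the set of $\nu$ for which every point of $K_l$ is $(n,j)$-good. It is open by Step 2 and compactness, and dense by Step 3.

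By Baire's theorem, there is an arbitrarily small $\nu$ that belongs to all these sets and is differentiable away from zero. The resulting plane is smooth, hence uniformly smooth.

Start at $(\rho,Jx_1,0)\in\Sigma$ and concatenate the steering sequences for $j=1,2,\ldots$. Throughout the sequence numbered $j+1$, we have $|y_n|>j/8$. Hence $\|x_n\|_\nu\to\infty$. ∎

**Corollary 1.** *There is a two-uniformly convex, uniformly smooth plane with $\kappa=\infty$. In this plane, every constant inertia $\alpha\in(0,1)$ admits an unbounded orbit with steps bounded above and away from zero.*

**Proof.** If the plane in Theorem 3 had finite $\kappa$, Theorem 1(i) would give boundedness for small caps. Now apply Theorem 1(ii). ∎

**Corollary 2.** *Under the hypotheses of Theorem 3, its divergent sequence is also an orbit of the full scheme (1)–(3), for a problem whose only common solution is $0$. This holds for all choices of $\delta_n,\zeta_n,\mu_n\in(0,1)$.*

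**Proof.** Take $X=Y$, $D=0$, $b=0$ and
$$\mathfrak h(z,x;w)=\langle z-x,Mw\rangle.$$
This trifunction is continuous, affine in $z$, and antisymmetric in $z,x$. It also satisfies $\mathfrak h(z,x;z)-\mathfrak h(z,x;x)=0$, so it is relaxed monotone with zero defect. For these data, $q_n=s_n=t_n$ and $z_n=(J+\tau_nM)^{-1}Jt_n$.

Using the orbit from Theorem 3, define
$$Tx=\{0\}\cup\{x_{n+1}:t_n=x\}.$$
By (8), $\|t_n\|\ge\|x_{n+1}\|\to\infty$. Thus $T$ has finite values, and every $u\in Tx$ satisfies $\phi(0,u)\le\phi(0,x)$.

Each $x_{n+1}$ is nonzero, so $Mx_{n+1}\ne0$ and $x_{n+1}\ne t_n$. A bounded set contains only finitely many $t_n$. It follows that $0$ is the only fixed point and the only asymptotic fixed point of $T$. Hence $T$ is relatively nonexpansive. Choosing $u_n=z_n$ in (3) reproduces the orbit. ∎

In particular, Corollary 2 applies to the parameters $\rho=0.1$, $\rho_n=1/(5(n+1))$ and $\zeta_n=2/(5n)$ used in [1]. It uses an unbounded $X$ and steps with no prescribed positive lower bound. The statement of [1, Theorem 1] permits both, although the auxiliary resolvent lemmas quoted there assume a bounded $X$.

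The following version of the summability argument in [4] identifies a repair for the proximal method.

**Proposition 1.** *Let $Y$ be two-uniformly convex. If*
$$0\le\alpha_n\le\rho<1,\qquad\alpha_n\|Jx_n-Jx_{n-1}\|\le\rho_n,\qquad\sum\rho_n^2<\infty,$$
*then every sequence generated by (1), (4) satisfies the conclusions of Lemma 2. In particular, it is bounded for every choice of positive steps.*

**Proof.** Put $a=(1-\rho)/2$. By Lemma 1,
$$2\alpha_n\langle x_{n+1}-x_n,Jx_n-Jx_{n-1}\rangle\le2\rho_n\|x_{n+1}-x_n\|\le a\,d_{n+1}+\frac{\rho_n^2}{a\,c_Y}.$$
Apply Lemma 2 with $b=0$. ∎

## 4. Numerical Example

**Example 1.** Let $Y=\ell_{7/6}^2$, which is two-uniformly convex and uniformly smooth. Take $\alpha_n\equiv0.3$, a value that is safe in Hilbert space, and $\tau_n\equiv1$. Put
$$Q(\xi_1,\xi_2)=(-\xi_2,\xi_1),\qquad y=(3,2),\qquad x=J^{-1}y=2315^{-5/7}(729,64).$$
Then
$$\frac{\langle x,Q^{-1}y\rangle}{\langle x,y\rangle}=\frac{1266}{2315}.$$
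The proof of Theorem 2(i) works with this number in place of $m_r$. Equation (9) gives $\lambda\approx1.0084$, and the corresponding operator is
$$M=-\frac{16.9}{2315^{2/7}\lambda}\,Q\approx-1.83\,Q.$$
The exact orbit $x_n=\lambda^nQ^nx$ more than doubles in norm every 83 iterations.

Table 1 lists further bounds obtained by substituting the indicated $t$ into Theorem 2(i).

**Table 1.** Upper bounds for the critical inertia in $L^p$, rounded upward.

| $p$ | $t$ | Upper bound for $\alpha^*(L^p)$ |
|---|---|---|
| $7/6$ or $7$ | $2/3$ | $0.293$ |
| $11/10$ or $11$ | $3/4$ | $0.201$ |
| $101/100$ or $101$ | $19/20$ | $0.032$ |

## 5. Conclusions

In uniformly convex and uniformly smooth spaces of dimension at least two, the quasi-triangle constant of $\phi$ determines the critical inertia of the proximal method within a factor of eight. The lower bound $1/(\kappa-1)$ is exact in Hilbert space and asymptotically exact in $L^p$. Its exactness for a fixed $p\ne2$ remains open.

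Two-uniform convexity and uniform smoothness alone guarantee no positive safe inertia. With arbitrary positive steps, the primal safeguard (2) does not supply such a guarantee either, even for geometrically decreasing tolerances. In these spaces, a square-summable safeguard measured in the dual norm, with a cap below one, does keep the proximal iterates bounded.
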